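# The Price of Exact Missed-Support Control

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI agent makes a *missed-support error* when it acts alone although costly support would have helped. Kiyani, Noorani, Pappas and Hassani showed that, for a known distribution, a threshold rule keeps this error below $\alpha$ with the fewest support calls. Their distribution-free online algorithm meets the target only up to a slack, and has no guarantee on its number of calls.

We ask what it costs to meet the population constraint *exactly* online: in every environment and at every bounded stopping time, expected misses must be at most $\alpha$ times the expected number of rounds on which support would help. For i.i.d. streams with a correctly ordered score, under a mild nondegeneracy condition, the optimal number of extra calls over $T$ rounds has order
$$\min_x\big\{\sqrt{T/x}+T\varphi(x)\big\},$$
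where $\varphi$ is the second difference of the optimal support rate as a function of the error level. This price ranges from $\sqrt T$ to $T^{2/3}$, and it is $T^{3/5}$ for smooth distributions. The lower bound holds for policies that know the distribution and the horizon. A single algorithm that knows neither attains it.

## 1 Introduction

Strategic decision support [1] studies when an AI agent should consult a person or a tool. Its population problem, SDS-Opt, minimizes the rate of support calls subject to
$$\mathbb P(\text{no call}\mid\text{support would help})\le\alpha .$$
Its online algorithm, SOS, moves a threshold on a score and calls support with a fixed probability $\mu$ below that threshold. Over $T$ rounds, the guarantee for SOS allows about $\sqrt{T/\mu}$ extra misses, while exploration uses about $\mu T$ calls.

The population constraint has no slack, and it can be met online without any: calling support with probability $1-\alpha$ meets it on every stream. That policy ignores the score, however, and generally wastes a constant fraction of its calls. This raises the question:

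> *How close to the optimal support rate can an overseer come while meeting the missed-support constraint exactly, whatever the environment does and whenever it stops?*

Two features of the problem determine the answer.

**Misses are invisible.** Suppose the overseer keeps a reserve of $B$ unused misses, and support becomes more useful by an amount $x$ on the inputs it skips. The reserve lasts about $B/x$ rounds, and noticing the change takes about $1/x^2$ exploratory calls. So the overseer must explore at rate $1/(xB)$. Reserve and exploration together cost $B+T/(xB)\ge2\sqrt{T/x}$ calls.

**Hedging is costly.** Changes smaller than $x$ cannot be told from noise in time. The overseer must react to the noise, moving its miss rate above and below $\alpha$ by about $x$. The optimal support rate is convex in the miss rate, so this costs $\varphi(x)$ calls per round.

We prove that this heuristic gives the right order, distribution by distribution.

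**1. A lower bound for each distribution.** Section 3 defines exact control and shows that every exact policy pays the price above.

**2. One algorithm that attains it.** Section 4 gives an exact algorithm whose only input is $\alpha$. It explores at a rate inversely proportional to its reserve, and it finds the right $x$ with a rank test.

**3. The resulting rates.** Section 5 shows that every exponent in $[1/2,2/3]$ occurs, and that $O(T^{3/5})$ holds for almost every $\alpha$ without smoothness assumptions. On a smooth example, every constant-parameter tuning of SOS pays $\Omega(T^{2/3})$ in extra calls or expected extra misses.

## 2 Related Works

**Error control with partial feedback.** SOS and its predecessor [2] combine quantile tracking [3] with importance weighting under one-sided feedback, as in apple tasting [4]. Skalse et al. [5] study conformal prediction in which feedback must be queried. They obtain regret $O(T^{2/3})$ with an expected coverage shortfall of $O(T^{-1/3})$. Gollapudi et al. [6] combine adversarial validity with sublinear i.i.d. regret under bandit feedback. For missed support, we remove the shortfall, go below $T^{2/3}$, and prove a matching lower bound.

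**The cost of enforcing coverage.** The closest work is by Liu [7], who prices a running budget on realized miscoverage through the coverage–efficiency frontier. That price is $\Theta(T^{1/3})$ when efficiency is required in expectation at every prefix. Gui, Barber and Ma [8] study a related cost of long-run coverage. In these settings the learner sees its errors. Here it never sees one and must buy information about them, which produces different rates. Our result also needs no growth condition on the frontier.

**Borrowed ideas.** Trading buffer size against the curvature of a cost function, with opposite drifts on the two sides of a target level, goes back to Berry and Gallager [9] and Neely [10]. Controlling a ratio of expectations at stopping times through nonnegative wealth is the idea of $\alpha$-investing [11]. Sampling faster under suspicion appears in change detection and risk monitoring [12, 13]. Our lower bound perturbs a poorly explored block of time, as in switching bandits [14].

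## 3 Fundamentals of Exact Control

Fix $\alpha\in(0,1)$ and write $\beta=1-\alpha$. In round $t$ the environment chooses a score $s_t\in[0,1]$ and an indicator $g_t\in\{0,1\}$ of whether support would help. Both may depend on the past, so the score may be retrained along the way. The policy sees $s_t$, chooses $a_t\in\{0,1\}$, and observes $g_t$ only if $a_t=1$.

**Exactness.** Let
$$N_t=\sum_{i\le t}g_i,\qquad M_t=\sum_{i\le t}g_i(1-a_i).$$
A policy is *exact* if $\mathbb E M_\sigma\le\alpha\,\mathbb E N_\sigma$ for every environment and every bounded stopping time $\sigma$. Like the constraint in SDS-Opt, this bounds a ratio of expectations. On a fixed stream, it implies that the empirical missed-support error $M_t/N_t$ has mean at most $\alpha$ whenever $N_t\ge1$.

**Cost of exactness.** We measure cost on i.i.d. streams from a law $P$. We assume that $\rho=P(g=1)>0$ and that $\operatorname{val}(s)=P(g=1\mid s)$ is nondecreasing, and we call such a law *ordered*. This includes the ideal score of [1], which is the value of support itself, and its increasing transformations.

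Let $\mathrm{OPT}(\varepsilon)$ be the least support rate of a randomized rule with $P(a=0\mid g=1)\le\varepsilon$. By [1, Theorem 3.1], it is attained by thresholding $\operatorname{val}$. Let $\tau$ be the largest such threshold for $\varepsilon=\alpha$, and define
$$\mathrm{Excess}(t)=\mathbb E_P\sum_{i\le t}a_i-t\,\mathrm{OPT}(\alpha).$$

> **Exact Decision Support.** Minimize $\max_{t\le T}\mathrm{Excess}(t)$ over all exact policies.

**Curvature of the frontier.** Let $x_0=\min(\alpha,\beta)/2$, and set
$$\varphi(x)=\mathrm{OPT}(\alpha-x)+\mathrm{OPT}(\alpha+x)-2\,\mathrm{OPT}(\alpha),$$
$$\Psi(T)=\min_{0<x\le x_0}\Big\{\sqrt{T/x}+T\varphi(x)\Big\}.$$

**Theorem 3.1.** *Let $P$ be ordered, with $P(0<\operatorname{val}(s)<\tau)>0$. There is $c=c(P,\alpha)>0$ such that, for all large $T$, every exact policy satisfies*
$$\max_{t\le T}\mathrm{Excess}(t)\ge c\,\Psi(T).$$
*The policy may depend on $P$ and $T$.*

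The hypothesis says that support sometimes helps strictly below the threshold. Some such hypothesis is needed: if $\operatorname{val}$ is constant, calling with probability $\beta$ is exact and has zero excess.

## 4 Online Algorithm and Guarantees

If support is called with probability $p_t$, then
$$X_t=a_tg_t\,(1-\beta/p_t)$$
is observable and has the same conditional mean as the increment of $\alpha N_t-M_t$. The SOS threshold update can be written as $\lambda_{t+1}=\lambda_t+\eta X_t$. We accumulate the same increments in a *ledger* $W$, which sets the exploration rate and the calling probability in a narrow band of scores. Ties between scores are broken by independent uniform marks.

> **Algorithm 1: Ledger oversight**
>
> Split time into epochs of lengths $T=1,2,4,\dots$, and let $u_0=x_0/16$. If $Tu_0^3<1$, call support throughout the epoch. Otherwise run Trial$(u,T)$ for $u=u_0,u_0/2,\dots$, starting each trial when the previous one exits. The trial with the last $u$ satisfying $Tu^3\ge1$ never exits. The end of the epoch cuts off the current trial.
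>
> **Trial$(u,T)$.** Set $B=\sqrt{T/u}$ and $W=K=0$. After every round, add $X_t$ to $W$.
>
> 1. *Pilot.* Call support until $k=\lceil8B/\alpha\rceil$ rounds with $g_t=1$ have been seen. Sort their scores in increasing order. Let $\lambda_{\rm lo}$ and $\lambda_{\rm hi}$ be those of ranks $\lfloor(\alpha-8u)(k+1)\rfloor$ and $\lceil(\alpha+8u)(k+1)\rceil$. The scores between them form the *band*.
> 2. *Run.* In each later round, set
> $$\mu_t=\min\Big\{1,\frac1{u\min(W,B)}\Big\},\qquad \pi_t=\begin{cases}3/4,&W<B,\\1/4,&W\ge B.\end{cases}$$
> Call with probability $p_t=1$ above the band, $p_t=\mu_t+(1-\mu_t)\pi_t$ in the band, and $p_t=\mu_t$ below it.
> 3. *Test.* During the run, group the calls made in the band into consecutive disjoint pairs. For each pair, add to $K$ the label $g$ of the higher score minus that of the lower score.
> 4. *Exit.* Once $K$ has reached $B$, exit as soon as $W<B$.

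The exploration rule ensures that one round can remove at most a fraction $u$ of the ledger. The counter $K$ is a Kendall-type statistic. It grows when the score still separates useful from useless calls inside the band, which is when treating the band uniformly is wasteful.

**Theorem 4.1.** *Algorithm 1 is exact. Moreover, on every fixed stream with $N_t\ge1$,*
$$\mathbb E\big[(M_t/N_t-\alpha)_+^2\big]\le\sqrt t/N_t .$$

**Theorem 4.2.** *For every ordered $P$ and every $t\ge1$, Algorithm 1 satisfies*
$$\mathrm{Excess}(t)\le C\,\Psi(t),$$
*where $C$ depends only on $\alpha$ and $\rho$.*

On each law covered by Theorem 3.1, the algorithm is therefore within a constant factor of the best exact policy designed for that law and horizon. Tuning SOS does not achieve this, even if slack is allowed.

**Proposition 4.3.** *Let $s$ be uniform and $\operatorname{val}(s)=s$. Run SOS with this score and any $\eta>0$, $\mu\in(0,\beta)$ and $\lambda_1\in[0,1]$, which may depend on $T$. Let $R\ge1$ be such that $\mathrm{Excess}(t)\le R$ for all $t\le T$, and $\mathbb EM_\sigma\le\alpha\mathbb EN_\sigma+R$ for all environments and stopping times $\sigma\le T$. Then $R\ge c(\alpha)T^{2/3}$ for large $T$.*

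In this example $\mathrm{OPT}(\varepsilon)=1-\sqrt\varepsilon$, so Algorithm 1 makes $O(T^{3/5})$ extra calls with no slack.

## 5 Rates

**Corollary 5.1.** *Under the hypotheses of Theorem 3.1, the optimal value of Exact Decision Support has the following order.*

| Law of $\operatorname{val}(s)$ at the threshold | $\varphi(x)$ for small $x$ | Extra calls |
|---|---|---|
| An atom on which the optimal rule strictly randomizes | $0$ | $\Theta(T^{1/2})$ |
| A density bounded away from $0$ and $\infty$ near $\tau$ | $\asymp x^2$ | $\Theta(T^{3/5})$ |
| A gap between called and skipped values | $\asymp x$ | $\Theta(T^{2/3})$ |
| Any law with frontier exponent $p\ge1$ | $\asymp x^p$ | $\Theta(T^{(p+1)/(2p+1)})$ |

*Every $p\ge1$ occurs. For every ordered $P$ and Lebesgue-almost every $\alpha$, Algorithm 1 has excess $O(T^{3/5})$.*

> **Takeaway.** The missed-support constraint can be met exactly, in every environment, at an asymptotically optimal support rate on ordered i.i.d. streams. The remaining price is set by the curvature of the frontier. A clean gap at the threshold is the most expensive case, because it leaves no borderline inputs on which to hedge cheaply.

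## 6 Limitations and Future Work

Exactness is a guarantee in expectation. Our bound on the realized error is weaker than that of SOS with a fixed $\mu$, which pays for its tighter concentration with linearly many exploratory calls. The efficiency theorem assumes an i.i.d. stream and an ordered score, although exactness needs neither.

Beyond order $\sqrt T$, the lower bound uses optional stopping. We do not determine the price when the constraint is imposed only at deterministic times on fixed streams. The constants are not optimized, and we report no experiments.

## A Proofs

### A.1 Preliminaries

Define the *surplus*
$$S_t=\alpha N_t-M_t=\sum_{i\le t}g_i(a_i-\beta).$$
Exactness says that $\mathbb ES_\sigma\ge0$.

Under an ordered law, let $U_t$ be the fraction of the population ranked above $s_t$ after tie-breaking. Then $U_t$ is uniform on $(0,1)$, and $\operatorname{val}(s_t)=v(U_t)$ for a nonincreasing function $v$. The rule that calls when $U\le q$ has miss rate
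$$m(q)=\frac1\rho\int_q^1v .$$
For $\varepsilon\in(0,1)$, $\mathrm{OPT}(\varepsilon)$ is the unique solution of $m(q)=\varepsilon$. It is convex in $\varepsilon$, so $\varphi$ is nonnegative and nondecreasing.

Put $q^*=\mathrm{OPT}(\alpha)$, so that $\tau=v(q^*-)$, and define
$$D(q)=\int_{q^*}^q(\tau-v)=\tau(q-q^*)+\rho\,(m(q)-\alpha).$$
The function $D$ is convex, nonnegative and zero at $q^*$. Its second expression gives
$$\tau\varphi(x)=D(\mathrm{OPT}(\alpha-x))+D(\mathrm{OPT}(\alpha+x)).\tag{1}$$
The average of $v$ between $q^*$ and any other point is at most $1$. It is at least the average over $(q^*,1)$, which is at least $\alpha\rho$. Hence $\tau\ge\alpha\rho$ and
$$\rho\,|m(q)-\alpha|\le|q-q^*|\le|m(q)-\alpha|/\alpha,\qquad D(q)\le|q-q^*|.\tag{2}$$
In particular $\varphi(x)\le x/\alpha$, so $\sqrt{T/x_0}\le\Psi(T)=O(T^{2/3})$. The definition also shows that $\Psi(T)/\sqrt T$ is nondecreasing.

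Define the *waste* of round $t$ as
$$\ell_t=\big(a_t-\mathbf 1\{U_t\le q^*\}\big)\big(\tau-v(U_t)\big),$$
which lies in $[0,1]$ almost surely.

**Lemma A.1.** *Under $P$, for every policy and every bounded stopping time $\sigma$,*
$$\tau\,\mathbb E\sum_{t\le\sigma}(a_t-q^*)=\mathbb ES_\sigma+\mathbb E\sum_{t\le\sigma}\ell_t .$$

*Proof.* Condition on the past. Since $a_t$ and $g_t$ are independent given $U_t$, the increment of $S$ has mean $\mathbb E[a_tv(U_t)]-\beta\rho$. The mean of $\ell_t$ is $\tau\mathbb Ea_t-\mathbb E[a_tv(U_t)]-\tau q^*+\beta\rho$. Add these and apply optional stopping. ∎

### A.2 Proof of Theorem 3.1

We first show that the excess is at least of order $\sqrt T$. We then show that a policy which explores little must often call below the optimal threshold. Finally, we convert those calls into waste.

Let $R$ be the smallest positive integer with $\mathrm{Excess}(t)\le R$ for all $t\le T$. Since $\Psi(T)\to\infty$, it suffices to prove $R\ge c\Psi(T)$. Lemma A.1 and exactness give
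$$\mathbb E_PS_t\le R\quad(t\le T),\qquad\mathbb E_P\sum_{t\le T}\ell_t\le R.\tag{3}$$
Choose $\gamma>0$ such that
$$A=\{r\in(q^*,1):\gamma\le v(r)\le\tau-2\gamma\}$$
has positive length $|A|$, and put $b=\beta|A|$. By (3), the expected number of calls with $U_t\in A$ is at most $R/\gamma$.

For $h\in(0,\gamma]$, let $n=\lceil4R/(bh)\rceil\le5R/(bh)$. If $n\le T$, take $J=\lfloor T/n\rfloor$ disjoint blocks of $n$ consecutive rounds. Then
$$J\ge bhT/(10R).$$
For a block $I=(t_0,t_0+n]$, let $e_I$ be the $P$-expected number of calls in $I$ with $U_t\in A$. Let $Q$ be the environment that agrees with $P$, except that $v$ is raised by $h$ on $A$ during $I$.

*Claim 1.* $R^2\ge b^2\gamma^3T/25$.

*Proof.* Take $h=\gamma$. If $n>T$, then $R>b\gamma T/5$ and the claim holds.

Otherwise fix a block $I$. Couple the runs under $P$ and $Q$ so that the policy's observations agree until its first call in $A$ during $I$. Such a call occurs with probability at most $e_I$. If it does not occur, the two values of $\sum_{t\le t_0+n}a_tg_t$ agree, and in any case they differ by at most $n$. Under $Q$, the mean of $N_{t_0+n}$ is larger by $\gamma|A|n$. Therefore
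$$0\le\mathbb E_QS_{t_0+n}\le R+ne_I-b\gamma n .$$
So $e_I\ge3b\gamma/4$ for every block. Summing gives $R/\gamma\ge3b^2\gamma^2T/(40R)$, which implies the claim. ◇

From now on, take
$$h=\frac{b^2\gamma^4}{160}\cdot\frac T{R^2},\qquad y=\frac{bh}{160}.$$
Claim 1 gives $h\le\gamma$. If $R>yT$, then $R^3$ is at least a constant times $T^2$, and the theorem follows from $\Psi(T)=O(T^{2/3})$. So assume $R\le yT$, which also gives $n\le T$.

*Claim 2.* Under $P$, the expected number of calls with $U_t>q^*$ in the first $T$ rounds is at least $2yT$.

*Proof.* At least half of the blocks satisfy
$$e_I\le\frac{2R}{\gamma J}\le\frac{20R^2}{\gamma bhT}.$$
Fix such a block. Let $E$ be the event that it contains at least $R$ calls with $U_t>q^*$. Let $\sigma$ be the time of the $R$-th such call, or $t_0+n$ if $E$ fails. We have
$$g_t(a_t-\beta)\le g_t\big(\mathbf 1\{U_t\le q^*\}-\beta\big)+a_t\mathbf 1\{U_t>q^*\}.$$
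Under $Q$, during the block, the first term on the right has conditional mean $\beta\rho-\beta(\rho+h|A|)=-bh$. The second term sums to at most $R$ over $(t_0,\sigma]$. By exactness and (3),
$$0\le\mathbb E_QS_\sigma\le2R-bh\,\mathbb E_Q(\sigma-t_0).$$
Hence $nQ(E^c)\le2R/(bh)\le n/2$, so $Q(E)\ge1/2$.

The event $E$ is determined by the transcript $(U_t,a_t,a_tg_t)_{t\le t_0+n}$. On $A$,
$$\mathrm{KL}\big(\mathrm{Ber}(v)\,\|\,\mathrm{Ber}(v+h)\big)\le\frac{h^2}{(v+h)(1-v-h)}\le\frac{h^2}{\gamma^2}.$$
By the chain rule, the transcript laws satisfy $\mathrm{KL}(P\|Q)\le e_Ih^2/\gamma^2\le1/8$. Pinsker's inequality gives $P(E)\ge1/4$. Summing over these blocks, the expected number of calls with $U_t>q^*$ is at least $JR/8\ge bhT/80=2yT$. ◇

The expected number of calls with $U_t>q^*$, minus the expected number of skips with $U_t\le q^*$, equals $\mathrm{Excess}(T)\le yT$. By Claim 2, both expectations are therefore at least $yT$.

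Let $\bar a(r)=T^{-1}\sum_{t\le T}P(a_t=1\mid U_t=r)\in[0,1]$. We have shown that $\int_{q^*}^1\bar a\ge y$ and $\int_0^{q^*}(1-\bar a)\ge y$. On each side of $q^*$, the weight $|v-\tau|$ is nondecreasing in the distance from $q^*$. Thus
$$\frac RT\ge\int_{q^*}^1\bar a\,(\tau-v)+\int_0^{q^*}(1-\bar a)(v-\tau)\ge D(q^*+y)+D(q^*-y).$$
Now $\alpha y\le x_0$, and (2) gives $|\mathrm{OPT}(\alpha\pm\alpha y)-q^*|\le y$. By (1), the right side is at least $\tau\varphi(\alpha y)$. Consequently
$$\Psi(T)\le\sqrt{T/(\alpha y)}+R/\tau .$$
Since $y$ is a constant times $T/R^2$, this bound is a constant times $R$. ∎

### A.3 Proof of Theorem 4.1

The ledger never becomes negative. If $p_t=1$, then $X_t\ge0$. Otherwise $\mu_t<1$, and $X_t\ge-1/\mu_t\ge-uW$. In particular, the ledger stays strictly positive after the pilot.

Let $Z_t=\sum_{i\le t}X_i$. This is a sum of ledger values and of nonnegative terms from the short epochs, so $Z_t\ge0$. In every environment,
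$$S_t-Z_t=\beta\sum_{i\le t}g_i\Big(\frac{a_i}{p_i}-1\Big)$$
is a martingale, because $a_i$ is drawn after $(s_i,g_i)$ is chosen. Round $i$ lies in an epoch of length $T\le i$, and within a trial $1/p_i\le uB=\sqrt{Tu}$. So $1/p_i\le\sqrt i$ always. Optional stopping gives $\mathbb ES_\sigma=\mathbb EZ_\sigma\ge0$.

On a fixed stream, $M_t/N_t-\alpha=-S_t/N_t\le(Z_t-S_t)/N_t$, and
$$\mathbb E(Z_t-S_t)^2\le\mathbb E\sum_{i\le t}g_i/p_i\le N_t\sqrt t .$$
This proves the second statement. ∎

### A.4 Proof of Theorem 4.2

In this subsection, $C$ denotes constants that depend only on $\alpha$ and $\rho$.

**Lemma A.2.** *Run a trial of Algorithm 1 on an i.i.d. stream from an ordered law, cut off after a fixed number of rounds that is at most $T$.*

*(a) The sum of $a_t-q^*$ over the trial has mean at most $CB$.*

*(b) If $B\ge16\Psi(T)$, the trial exits with probability at most $1/2$.*

*Proof.* We bound the ledger, then the exploration, then the waste in the band. The parameters satisfy
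$$u\le\frac{\min(\alpha,\beta)}{32}\le\frac1{64},\qquad Bu^2\ge1,\qquad \frac T{uB}=B .$$
These imply that both pilot ranks lie in $\{1,\dots,k\}$. Extend the stream indefinitely, so that the pilot always finishes. The *endless run* is the run with neither exit nor cutoff.

**The pilot.** In terms of $U$, the band is an interval $(q_-,q_+)$. The miss rates $m(q_+)$ and $m(q_-)$ are order statistics of $k$ independent uniform variables. Their means are within $1/k$ of $\alpha-8u$ and $\alpha+8u$ respectively, and their variances are at most $1/(4k)$. Let $\xi$ be the larger of their absolute deviations from these two targets. Then
$$\mathbb E\xi^2\le2\Big(\frac1{4k}+\frac1{k^2}\Big)\le\frac1k\le\frac1{8B}.$$
Call the pilot *good* if $\xi\le u$, and put $\bar\xi=\xi\mathbf 1\{\xi>u\}$. Then
$$\mathbb P(\xi>u)\le1/8,\qquad T\,\mathbb E\bar\xi\le T\,\mathbb E\xi^2/u\le B/8.\tag{4}$$

Through Claim 3, condition on the pilot and count time from the start of the run. The initial ledger is $W_0=\alpha k\in[B,9B]$. The cutoff is now a fixed time $n\le T$. Let $\zeta$ be the smaller of $n$ and the exit time.

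**One step of the ledger.** The ledger moves only if $g_t=1$, which has probability $\rho$. Given the past and $g_t=1$,
$$-1/\mu_t\le X_t\le1,\qquad\mathbb EX_t^2=\mathbb E\frac{(p_t-\beta)^2}{p_t}\le\frac1{\mu_t}\le uB .$$
Under the same conditioning, the mean of $X_t$ is
$$d_t=\alpha\mu_t+(1-\mu_t)\big[\alpha-\pi_tm(q_+)-(1-\pi_t)m(q_-)\big].$$
The bracket is within $\xi$ of $4u$ when $W<B$, and within $\xi$ of $-4u$ when $W\ge B$. In the second case $\mu_t=1/(uB)\le u$. Therefore
$$\begin{aligned}d_t&\ge3u&&\text{if }W<B\text{ and the pilot is good},\\ d_t&\le\xi-2u&&\text{if }W\ge B,\\ d_t&\ge\alpha\mu_t-4u-\xi&&\text{always}.\end{aligned}\tag{5}$$
Below, the *drift* of a function of $W$ means its expected change given the past and $g_t=1$.

*Claim 1.* For every stopping time $\sigma\le T$ of the endless run,
$$\mathbb EW_\sigma\le10B+\rho(\bar\xi+u/2)\,\mathbb E\sigma.\tag{6}$$
At the fixed time $n$, $\mathbb EW_n\le CB+2T\bar\xi$.

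*Proof.* Let $H(W)=\sqrt{B^2+(W-2B)_+^2}$. Then $0\le H'\le1$ and $H''\le1/B$. A step from $W<B$ does not change $H$. From $W\ge B$, Taylor's theorem and (5) bound its drift by $\bar\xi+u/2$. Since $W\le2B+H(W)$ and $H(W_0)\le8B$, (6) follows. For a bad pilot $u<\bar\xi$, so (6) also gives the second statement.

For a good pilot, let $V(W)=\cosh\big((W-2B)_+/(2B)\big)$. We have
$$V'\ge\frac{V-1}{2B},\qquad V''\le\frac V{4B^2},\qquad V(W+1)\le2V(W).$$
From $W\ge B$ we have $d_t\le-u$, so the drift of $V$ is at most
$$-\frac{u(V-1)}{2B}+\frac{uV}{4B}=\frac u{4B}(2-V).$$
This bound also holds from $W<B$, where $V$ stays equal to $1$. By induction on time, $\mathbb EV(W_n)\le\max\{2,V(W_0)\}\le\cosh4$. Finally, $W\le2B+2B\,V(W)$. ◇

*Claim 2.* $\mathbb E\sum_{t\le\zeta}\mu_t\le C(B+T\bar\xi)$.

*Proof.* For a bad pilot, the last line of (5) and (6) give
$$\rho\Big(\alpha\,\mathbb E\sum_{t\le\zeta}\mu_t-5T\bar\xi\Big)\le\mathbb EW_\zeta\le10B+2T\bar\xi .$$

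For a good pilot, let $f(W)=W/B-1-\log(W/B)$ for $W<B$, and $f(W)=0$ otherwise. This function is nonnegative, convex and continuously differentiable, with $f''(W)\le1/W^2$. We show that its drift is at most $3u/B-u^2\mu_t$.

- If $W\ge B$, then $f'(W)=0$, and the step stays above $(1-u)B$, where $f''\le2/B^2$. The drift is at most $u/B$, while $u^2\mu_t=u/B$.
- If $1/u<W<B$, then $1/\mu_t=uW$, and $f''\le2/W^2$ along the step. By (5), the drift is at most $3u(1/B-1/W)+u/W\le3u/B-u^2\mu_t$.
- If $W\le1/u$, then $\mu_t=1$ and $X_t=\alpha$. The change in $f$ is at most $\alpha f'(W+\alpha)\le\alpha(1/B-u/2)\le-\alpha u/4\le-u^2$.

Since $f(W_0)=0$ and $f\ge0$, optional stopping gives $u^2\,\mathbb E\sum_{t\le\zeta}\mu_t\le3uT/B$. So the expected sum is at most $3B$. ◇

Let $\Gamma=\max\{D(q_-),D(q_+)\}$. The calling probability differs by at most $\mu_t$ from $(1-\pi_t)\mathbf 1\{U\le q_-\}+\pi_t\mathbf 1\{U\le q_+\}$. Together with (2), this gives
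$$\mathbb E[\ell_t\mid\text{past}]\le\mu_t+\Gamma,\qquad\Gamma\le(8u+\xi)/\alpha.\tag{7}$$

*Claim 3.* $\Gamma\,\mathbb E\zeta\le C(B+T\bar\xi)$.

*Proof.* For a bad pilot, this follows from (7). It also follows from (7) for the last trial of an epoch, where $Tu^3<8$ and hence $uT\le3B$. So assume that the pilot is good, the exit rule is active, and $\Gamma>0$.

Given the past, $p_t$ is constant on the band. The successive band calls of the endless run are therefore i.i.d. draws from $P$ conditioned on the band. Hence the increments of $K$ are i.i.d. in $\{-1,0,1\}$. With $w=q_+-q_-$, their mean is
$$\kappa=\frac2{w^2}\iint_{q_-<r<r'<q_+}\big(v(r)-v(r')\big)\,dr\,dr'=\frac2{w^2}\int_{q_-}^{q_+}v(r)(q_++q_--2r)\,dr .$$
Let $G$ be the chord of $D$ over the band, minus $D$. Then $G$ is concave, vanishes at both endpoints, and has $G'-v$ constant. Integration by parts gives $\kappa=4w^{-2}\int G$.

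We have $\max G\le\Gamma$. By (2), both $q_+-q^*$ and $q^*-q_-$ lie in $[7\rho u,9u/\alpha]$. Since $D(q^*)=0$, this gives $G(q^*)\ge\alpha\rho\Gamma/3$. By concavity, $\int G\ge w\max G/2$. Thus
$$\tfrac23\alpha\rho\,\Gamma\le w\kappa\le4\Gamma.\tag{8}$$

Let $\nu$ be the number of pairs needed for $K$ to reach $B$. Wald's identity gives $\kappa\,\mathbb E\nu\le B+1$. Let $\sigma$ be the round at which this happens, truncated at $n$. There are at most $2\nu$ band calls up to $\sigma$, and each round is a band call with conditional probability at least $w/4$. So $w\,\mathbb E\sigma\le8\,\mathbb E\nu$, and (8) yields
$$\Gamma\,\mathbb E\sigma\le CB .$$

Every round in $(\sigma,\zeta]$ starts with $W\ge B$, so it has $d_t\le-u$. Therefore $0\le\mathbb EW_\zeta\le\mathbb EW_\sigma-\rho u\,\mathbb E(\zeta-\sigma)$. By (6),
$$\mathbb E\zeta\le\tfrac32\,\mathbb E\sigma+\frac{10B}{\rho u}.$$
Multiplying by $\Gamma$ and using $\Gamma\le9u/\alpha$ proves the claim. ◇

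**Part (a).** The pilot has expected length $k/\rho\le CB$. By (7), Claims 2 and 3, and (4), the trial's total expected waste is at most $CB$.

By the martingale in Section A.3, its expected surplus equals its expected final ledger. The final ledger is at most $9B$ if the trial exits or is cut off during the pilot. Otherwise it equals the value $W_n$ of the endless run, which is nonnegative. By Claim 1 and (4), its mean is at most $CB$. Lemma A.1 and $\tau\ge\alpha\rho$ now give (a).

**Part (b).** Let $x^*$ attain $\Psi(T)$. Since $\sqrt{T/x^*}\le\Psi(T)\le B/16$, we have $9u\le x^*$. For a good pilot, the band lies between $\mathrm{OPT}(\alpha+9u)$ and $\mathrm{OPT}(\alpha-9u)$. So (1) gives
$$T\Gamma\le T\varphi(9u)\le T\varphi(x^*)\le B/16 .$$
The first $T$ rounds of the run contain at most $T/2$ pairs, and at most $wT/2$ in expectation. Center the increments of $K$ and apply Doob's $L^2$ inequality. With (8), the maximum of $K$ over these rounds has mean at most
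$$\kappa wT/2+2\sqrt{T/2}\le2T\Gamma+B\sqrt{2u}\le B/8+B/5 .$$
By Markov's inequality and (4), the exit probability is at most $1/8+1/5+1/8<1/2$. ∎

**Completing the proof.** Fix $t$, and consider the rounds up to $t$ in an epoch of length $T$. If $Tu_0^3<1$, they contribute at most $T\le C\Psi(T)$ to the excess.

Otherwise, trial $j=0,1,\dots$ has $B_j=2^{j/2}B_0$, where $B_0=4\sqrt{T/x_0}\le4\Psi(T)$. Each trial starts at a stopping time. Given the past, it sees a fresh i.i.d. stream and has a fixed cutoff, so Lemma A.2 applies.

Let $j^*$ be the first integer with $B_{j^*}\ge16\Psi(T)$. Then $B_{j^*}\le23\Psi(T)$. By part (b), trial $j\ge j^*$ starts with probability at most $2^{-(j-j^*)}$. By part (a), the epoch contributes at most
$$C\sum_{j\le j^*}B_j+C\sum_{j>j^*}2^{-(j-j^*)}B_j\le C\Psi(T).$$
Every epoch that starts by round $t$ has $T\le t$, so $\Psi(T)\le\sqrt{T/t}\,\Psi(t)$. Summing over $T=1,2,4,\dots$ proves the theorem. ∎

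### A.5 Proof of Proposition 4.3

SOS uses $p_t=1$ if $s_t\ge\lambda_t$ and $p_t=\mu$ otherwise, with $\lambda_{t+1}=\lambda_t+\eta X_t$. Its threshold cannot fall when it is negative, and cannot rise when it exceeds $1$. So $|\lambda_t|\le1+\eta/\mu$.

Implied constants below depend only on $\alpha$. We may assume $R\le T^{2/3}$. Here $\tau=\sqrt\alpha$. Put $r=\min(\tau,1-\tau)/2$ and $z_t=\min(|\lambda_t-\tau|,r)$.

Lemma A.1 gives $\mathbb ES_t\le R$ and $\mathbb E\sum_{t\le T}\ell_t\le2R$. The conditional mean of $\ell_t$ is at least $\mu\tau^2/2$, and also at least $(1-\mu)z_t^2/2$. Hence, for large $T$,
$$\mu\lesssim R/T,\qquad\mu\le\beta/2,\qquad\sum_{t\le T}\mathbb Ez_t^2\lesssim R.\tag{9}$$

By (9), some $t\le T/2$ has $\mathbb P(\lambda_t\ge r)\ge3/4$. From that round on, present $(s,g)=(0,1)$, stopping when the threshold is at most $0$ or round $T$ ends. Let $\Lambda$ count these rounds. Each lowers the expected surplus by $\beta-\mu$, so $\mathbb E\Lambda\le4R/\beta$.

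By Markov's inequality, the threshold then falls by at least $r$ with probability at least $1/2$. It never rises during these rounds, and its mean fall is at most $\eta\,\mathbb E\Lambda$. A fall requires a call, and the mean number of calls is $\mu\,\mathbb E\Lambda$. Therefore
$$1/\eta+1/\mu\lesssim R.\tag{10}$$

Return to the i.i.d. stream. Let $\psi$ be the convex function with $\psi(\tau)=\psi'(\tau)=0$ and $\psi''(\lambda)=\mathbf 1\{|\lambda-\tau|<r\}$. Then $|\psi'(\lambda_t)|=z_t$. With $\bar\lambda_t$ the threshold clipped to $[0,1]$,
$$\big|\mathbb E[X_t\mid\text{past}]\big|=\tfrac12\big|\alpha-(1-\mu)\bar\lambda_t^2\big|\lesssim z_t+\mu .$$
When $z_t\le r/2$, the threshold drops by $\Delta=\eta(\beta-\mu)/\mu\asymp\eta/\mu$ with probability at least $\mu r^2/2$. After such a drop, $\psi$ exceeds its tangent line at $\lambda_t$ by at least a constant times $\Delta\min(\Delta,1)$. Thus, for some $c,C>0$,
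$$\mathbb E[\psi(\lambda_{t+1})-\psi(\lambda_t)]\ge c\,\eta\min(\eta/\mu,1)\,\mathbb P(z_t\le r/2)-C\eta\,(\mathbb Ez_t^2+\mu^2).$$
Sum over $t\le T$ and divide by $\eta$. Using $\psi(\lambda_{T+1})\lesssim1+\eta/\mu$, (9) and (10), we obtain
$$T\min(\eta/\mu,1)\lesssim R .$$
But (9) and (10) also give $\eta/\mu\gtrsim T/R^2$. Hence $R\gtrsim T^{2/3}$. ∎

### A.6 Proof of Corollary 5.1

By (2), $|\mathrm{OPT}(\alpha\pm x)-q^*|\asymp x$. We apply (1) to each case.

- For an atom on which the rule strictly randomizes, $v=\tau$ near $q^*$, so $\varphi$ vanishes near $0$.
- For a gap, $v(q^*+)<\tau$, so $\varphi(x)\asymp x$.
- If $|v(q^*\pm z)-\tau|\asymp z^{p-1}$ with $p>1$, then $\varphi(x)\asymp x^p$. Such a $v$ exists for every $p>1$, and the density case is $p=2$.

When $\varphi$ vanishes near $0$, $\Psi(T)\asymp\sqrt T$. When $\varphi(x)\asymp x^p$, the two terms of $\Psi$ balance at $x\asymp T^{-1/(2p+1)}$, giving $\Psi(T)\asymp T^{(p+1)/(2p+1)}$. Theorems 3.1 and 4.2 give the table.

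Finally, the convex function $\mathrm{OPT}$ has a finite second derivative at almost every $\alpha$. At such a point $\varphi(x)=O(x^2)$, so $\Psi(T)=O(T^{3/5})$. ∎
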